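# A CRITERION ON THE KERNEL FOR DISTRIBUTION-FREE POINTWISE CONSISTENCY OF THE REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

Call a kernel $K$ on $R^d$ universal if $\sum_i Y_iK((x-X_i)/h)/\sum_j K((x-X_j)/h)$ tends in probability to $E\{Y\mid X=x\}$ at almost every $x$, for every distribution with $E|Y|<\infty$, whenever $h\to0$ and $nh^d\to\infty$. A continuous kernel with $K(0)>0$ and $\|x\|^dK(x)\to0$ at infinity is universal if and only if it is nonnegative and a constant $b(K)$, defined by finite systems of linear inequalities, is finite. The criterion extends to some heavier tails and some discontinuous kernels.

Three families are settled explicitly. Let $H\ge0$ be nonincreasing and positive near zero. For $d\ge2$, the product kernel $\prod_l H(|x^l|)$ is universal if and only if $\int_1^\infty t^{-1}\sup_{s\ge t}sH(s)\,dt<\infty$. Thus integrability is necessary but not sufficient. We also find all universal kernels $H(\|x\|)$, and all universal indicators of compact neighbourhoods of the origin with $C^1$ boundary.

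*AMS subject classifications.* Primary 62G08; secondary 28A15, 42B25.

*Key words and phrases.* Kernel regression, universal consistency, product kernel, differentiation of measures.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times R$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. The kernel estimate of $m$ is

$$m_n(x)=\sum_{i=1}^nY_iK((x-X_i)/h)\Big/\sum_{j=1}^nK((x-X_j)/h),$$

where $h=h(n)$, and $m_n(x)=0$ if the denominator vanishes. We call $K$ *universal* if $m_n(x)\to m(x)$ in probability for $\mu$-almost all $x$, for every distribution with $E|Y|<\infty$ and every sequence such that

$$h(n)\to0,\qquad nh^d(n)\to\infty. \tag{1}$$

Our question is which kernels are universal. All kernels below are bounded Borel functions such that, for some $c>0$ and $0<r\le1$,

$$K(x)\ge c\quad\text{for }\|x\|\le r. \tag{2}$$

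Devroye [2] proved universality for kernels comparable to the indicator of a ball. Greblicki, Krzyżak and Pawlak [4] proved it when

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|), \tag{3}$$

with $c_1,c_2>0$, $H$ nonincreasing and $t^dH(t)\to0$. Morse's covering theorem [8] admits, in addition, bounded windows that are star-shaped with respect to a ball about the origin. Later work has refined the conditions on the bandwidth and on the moments of $Y$; see [7] and [5, Chapter 25]. We know of no earlier condition on the kernel that is both necessary and sufficient. Condition (3) excludes even products of Cauchy densities.

Let $K\ge0$. A *system* is a finite family of points $x_i\in R^d$, bandwidths $h_i>0$ and weights $w_i>0$ such that

$$\sum_jw_jK\left(\frac{x_i-x_j}{h_i}\right)\le K\left(\frac{x_i}{h_i}\right)\quad\text{for every } i. \tag{4}$$

In words, a unit mass at the origin outweighs the whole family, as seen from each $x_i$ with its own bandwidth. Let $b(K)$ be the supremum of the total weight $\sum w_i$ over all systems.

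We show that $K$ is universal exactly when $K\ge0$ and $b(K)<\infty$, under two side conditions. The first concerns the tail. Put $K^+(x)=\sup_{\|z\|<1}|K(x+z)|$ and $\Omega_R(\theta)=\sup_{t\ge R}t^dK^+(t\theta)$. We require

$$\int_{\|\theta\|=1}\Omega_R(\theta)\,d\theta\to0\quad\text{as }R\to\infty. \tag{5}$$

This holds if $\|x\|^dK(x)\to0$. It also holds if $K^+\le G$ for an integrable $G$ that is nonincreasing along rays, because then $t^dG(t\theta)\le C\int_{t/2}^tG(s\theta)s^{d-1}ds$. It implies that $K$ vanishes at infinity, since for $R=\|x\|\ge1$ the integral is at least a constant times $\|x\||K(x)|$.

The second condition is needed only for necessity. With $K_*$ denoting the lower semicontinuous envelope of $K$, it reads

$$K\text{ is continuous at }0,\qquad K\text{ is the upper semicontinuous envelope of }K_*. \tag{6}$$

Continuous kernels satisfy (6). So does the indicator of a neighbourhood of the origin which is the closure of its interior.

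All our counterexamples have bounded $X$ and a noiseless binary $Y$. They exist for every sequence with

$$h(n)\to0,\qquad h(n+1)/h(n)\to1, \tag{7}$$

and in particular for every negative power of $n$.

The norm $\|\cdot\|$ is Euclidean, and $S(x,t)$ is the closed ball with centre $x$ and radius $t$.

## 2. Preliminaries and lemmas

For $K\ge0$, $h=h(n)$ and $x$ in the support of $\mu$, put

$$D_n(x)=\int K\left(\frac{x-y}h\right)\mu(dy),\qquad U_nf(x)=\frac1{D_n(x)}\int K\left(\frac{x-y}h\right)f(y)\,\mu(dy).$$

By (2), $D_n(x)\ge c\mu(S(x,rh))>0$. We call $K$ *local* if, for every $\mu$, every $\delta>0$ and every sequence $h(n)\to0$,

$$\frac1{D_n(x)}\int_{\|x-y\|>\delta}K\left(\frac{x-y}h\right)\mu(dy)\to0\quad\text{for }\mu\text{-almost all }x. \tag{8}$$

**LEMMA 1.** *Let $K\ge0$ be local, $b(K)<\infty$ and $h(n)\to0$. Then $U_nf\to f$ $\mu$-almost everywhere for every $\mu$-integrable $f$.*

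The proof rests on the following inequality.

**LEMMA 2.** *Let $p,q$ be bounded nonnegative Borel functions on $R^d\times R^d$. Suppose that $\sum w_i\le B$ whenever points $y,x_1,\dots,x_N$ and positive weights $w_i$ satisfy*

$$\sum_jw_jq(x_i,x_j)\le p(x_i,y)\quad\text{for every }i. \tag{9}$$

*Then, for all finite measures $\mu,\nu$ and all $\lambda>0$,*

$$\mu\Big\{x:\int p(x,y)\,\nu(dy)>\lambda\int q(x,y)\,\mu(dy)\Big\}\le B\nu(R^d)/\lambda.$$

For averages over balls, Aldaz [1] identified the best constant in the maximal inequality with the Besicovitch constant. The fixed point step below is a constrained finite version of Kishi's existence theorem [6]. The idea of letting the atoms of $\nu$ use up the mass of $\mu$ one after another comes from Nazarov, Treil and Volberg [9].

PROOF OF LEMMA 2. Rescaling $\nu$, take $\lambda=1$. Suppose first that both measures have finite support. Let $\mu$ have masses $\mu_i$ at $x_i$, and let $\nu$ have an atom of mass $\alpha$ at $y$. For $\sigma\in\prod_i[0,\mu_i]$ put

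$$g_i(\sigma)=\alpha p(x_i,y)-\sum_j\sigma_jq(x_i,x_j).$$

Consider the map that replaces each $\sigma_i$ by the point of $[0,\mu_i]$ nearest to $\sigma_i+g_i(\sigma)$. By Brouwer's theorem it has a fixed point. At that point $g_i\ge0$ if $\sigma_i>0$, and $g_i\le0$ if $\sigma_i<\mu_i$. The first property says that the positive numbers among the $\sigma_i/\alpha$ satisfy (9). Hence $\sum\sigma_i\le B\alpha$.

Subtract $\sigma$ from $\mu$, and repeat with the remaining masses and the next atom of $\nu$. Altogether a mass of at most $B\nu(R^d)$ is removed. If some mass is left at $x_i$ in the end, then $g_i\le0$ at every step. Adding these inequalities gives $\int p(x_i,y)\nu(dy)\le\int q(x_i,y)\mu(dy)$. So every point of the set in question has lost all its mass, and the bound follows.

For general nonzero measures, draw independent samples $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_n$ from the normalized $\mu$ and $\nu$. Let $\mu_n,\nu_n$ be the empirical measures, rescaled to the original total masses. Let $E$ be the set in the lemma and $E_n$ its analogue for $\mu_n,\nu_n$. The finite case and symmetry give

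$$\mu(R^d)P\{\xi_1\in E_n\}\le B\nu(R^d).$$

By the strong law of large numbers, applied conditionally on $\xi_1$, almost surely $\xi_1\in E$ implies $\xi_1\in E_n$ for all large $n$. Fatou's lemma finishes the proof. ∎

PROOF OF LEMMA 1. Let $g$ be $\mu$-integrable. Let $h_x=h(n)$ for the first $n$ with $U_n|g|(x)>\lambda$, and $h_x=1$ if there is none. Lemma 2 applies with $p(x,y)=q(x,y)=K((x-y)/h_x)$, $B=b(K)$ and $d\nu=|g|\,d\mu$. It gives

$$\mu\{\sup_nU_n|g|>\lambda\}\le\frac{b(K)}\lambda\int|g|\,d\mu.$$

If $f_0$ is continuous with compact support, then $U_nf_0\to f_0$ almost everywhere by (8). Taking $g=f-f_0$, we obtain

$$\mu\{\limsup_n|U_nf-f|>2\lambda\}\le\frac{b(K)+1}\lambda\int|f-f_0|\,d\mu.$$

The right side can be made as small as we please. ∎

**LEMMA 3.** *A nonnegative kernel satisfying (5) is local.*

PROOF. Fix $\delta,\rho>0$ and $0<\varepsilon<\min(\delta,1)$. For a Borel choice of bandwidths $h_x\le\varepsilon$, let

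$$p(x,y)=K((x-y)/h_x)I_{\{\|x-y\|>\delta,\ \|x\|\le\rho\}},\qquad q(x,y)=I_{\{\|x-y\|\le rh_x\}}.$$

Suppose that (9) holds, and write $h_i=h_{x_i}$. Since $p(x_i,y)\ge w_i>0$, we have $\|x_i-y\|>\delta$ and $\|x_i\|\le\rho$.

Select a point with the largest $h_i$, discard all points in $S(x_i,rh_i)$, and continue until none is left. The balls $S(x_i,rh_i/2)$ about the selected points are disjoint. By (9), $\sum w_j$ is at most the sum of $K((x_i-y)/h_i)$ over the selected points.

Put $R=\delta/(2\varepsilon)$. For $v\in S(x_i,rh_i/2)$ we have $\|v-y\|\ge\delta/2$, and so

$$K\left(\frac{x_i-y}{h_i}\right)\le K^+\left(\frac{v-y}{h_i}\right)\le\frac{h_i^d}{\|v-y\|^d}\,\Omega_R\left(\frac{v-y}{\|v-y\|}\right).$$

Average this over each selected ball and add. The balls lie in $S(0,\rho+1)$, so $\|v-y\|$ ranges over an interval of length at most $2\rho+2$. Polar coordinates about $y$ give

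$$\sum w_j\le C\log\left(1+\frac{4\rho+4}\delta\right)\int\Omega_R(\theta)\,d\theta=:B_\varepsilon,$$

where $C$ depends only on $d$ and $r$.

Choose $h_x$ as in the previous proof, now among the $h(n)\le\varepsilon$ and with default value $\varepsilon$. By Lemma 2 with $\nu=\mu$, the points of $S(0,\rho)$ at which the integral in (8) exceeds $\lambda\mu(S(x,rh(n)))$ for some $h(n)\le\varepsilon$ have measure at most $B_\varepsilon/\lambda$. By (5), $B_\varepsilon\to0$ as $\varepsilon\to0$. This proves (8). ∎

For the converse we allow $K$ to change sign. In a finite family $(x_i,h_i,w_i)$, call the index $i$ *stable* if there are $\kappa,\eta>0$ such that

$$\Big|\sum_jw_jK\left(\frac{x_i-x_j}{h_i}+z_j\right)\Big|\le\kappa\le K\left(\frac{x_i}{h_i}+z_0\right) \tag{10}$$

whenever $z_0,z_1,\dots$ have norm at most $\eta$.

**LEMMA 4.** *Let $K$ vanish at infinity. Suppose that, for some $a>0$, there are families of arbitrarily large total weight $W$ in which the stable indices have weight at least $aW$. Let (7) hold and $0<\varepsilon<1$. Then there are a compactly supported $\mu$ and a compact set $A$ with $\mu(A)>1-\varepsilon$ having the following property. If $Y=I_A(X)$, then for $\mu$-almost every $x\in A$ a subsequence of $m_n(x)$ tends to $0$ in probability, although $m(x)=1$.*

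Nesting finite configurations at widely separated scales is the method used by Preiss [11] for balls in metric spaces; see also Pestov [10].

PROOF. For each $k\ge1$ take a family of weight $W_k>2^k(k+3)/\varepsilon$. Small displacements preserve stability, so we may assume that its points are distinct and nonzero. Let $\xi_k$ equal $x_j$ with probability $w_j/(k+3+W_k)$, and equal $x_0=0$ with the remaining probability. Take these *digits* independent, and put

$$X=\sum_k\rho_k\xi_k,$$

with scales $\rho_k>0$ to be chosen.

Let $\Delta_k$ be the least distance between two values of $\xi_k$, and let $t_k=\sum_{l>k}\rho_l\max\|\xi_l\|$. We require $t_k\le\rho_k\Delta_k/4$. Two points whose digits first differ in place $k$ are then at least $\rho_k\Delta_k/2$ apart. Let $A$ consist of the points with no zero digit. It is compact, and $\mu(A)>1-\varepsilon$.

Let $u_k>0$ be the least of the numbers $\pi\kappa/(k+3+W_k)$. Here $\pi$ ranges over the probabilities of the strings of the first $k-1$ digits, and $\kappa$ over the constants in (10), one for each stable index of the $k$th family. Note that $u_k$ does not depend on the scales.

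For a stable $i$, let $n(k,i)$ be the largest $n$ with $h(n)\ge\rho_kh_i$. By (7), $n(k,i)\to\infty$ and $h(n(k,i))/(\rho_kh_i)\to1$ as $\rho_k\to0$. We can therefore arrange the following for $n=n(k,i)$, $h=h(n)$ and all $x,x'$ in the support, where $x$ has $k$th digit $x_i$:

(i) If $x'$ has the same first $k-1$ digits as $x$ and has $k$th digit $x_j$, $j\ge0$, then $(x-x')/h$ is within $\eta$ of $(x_i-x_j)/h_i$.

(ii) If the first $k-1$ digits are not all the same, then $|K((x-x')/h)|\le u_k$.

(iii) $n\ge2k\sup K^2/u_k^2$.

Indeed, these requirements only ask that $\rho_k$ be small given its predecessors, and that $t_k/\rho_k$ be small. So the scales can be chosen one after another.

Let $x\in A$ have a stable $k$th digit $x_i$. Let $F$ be the event that $X$ shares its first $k-1$ digits with $x$, and put $u=P(F)\kappa/(k+3+W_k)\ge u_k$. Write $Z=K((x-X)/h)$. Condition on $F$ and on the digits after the $k$th. Then $Y=0$ if $\xi_k=0$, and otherwise $Y$ does not depend on $\xi_k$. So (i) and (10) give

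$$|E\{YZI_F\}|\le u,\qquad E\{ZI_F\}\ge(k+2)u.$$

By (ii), $|EYZ|\le2u$ and $EZ\ge(k+1)u$. By (iii) and Chebyshev's inequality, both sample means are within $u$ of their expectations with probability at least $1-1/k$. On that event $|m_n(x)|\le3/k$.

Each digit is stable with probability at least $a/2$. By the Borel–Cantelli lemma, almost every $x$ has infinitely many stable digits. ∎

Finally, we quote a result of Devroye [2], which is also a consequence of Lemma 2 in [4].

**LEMMA 5.** *For $\mu$-almost every $x$ there is $a(x)>0$ such that $\mu(S(x,t))\ge a(x)t^d$ for $0<t\le1$.*

## 3. Consistency

We begin with sufficiency, which needs no continuity.

**THEOREM 1.** *Let $K\ge0$ and $b(K)<\infty$. If $K$ satisfies (5), or more generally is local, then $K$ is universal. If in addition $Y$ is bounded, $h\to0$ and $nh^d/\log n\to\infty$, then $m_n(x)\to m(x)$ completely for $\mu$-almost all $x$.*

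PROOF. Given Lemmas 1 and 3, the argument is that of [4]. Put $Z_i=K((x-X_i)/h)/D_n(x)$, so that $m_n(x)$ is the ratio of $n^{-1}\sum Y_iZ_i$ to $n^{-1}\sum Z_i$. We have $EZ_i=1$. By Lemma 5, for almost every $x$ and large $n$, both $Z_i$ and $EZ_i^2$ are at most $C(x)h^{-d}$. For bounded $Y$ and $t>0$, Bernstein's inequality gives

$$P\Big\{\Big|n^{-1}\sum Y_iZ_i-U_nm(x)\Big|>t\Big\}\le2\exp(-\alpha nh^d),$$

with $\alpha>0$ independent of $n$. The case $Y=1$ covers the denominator. Since $U_nm\to m$ almost everywhere, both assertions follow for bounded $Y$.

For integrable $Y$, apply this to $YI_{\{|Y|\le N\}}$, and put $g_N(x)=E\{|Y|I_{\{|Y|>N\}}\mid X=x\}$. Truncation changes $m(x)$ by at most $g_N(x)$. It changes $n^{-1}\sum Y_iZ_i$ by a quantity whose mean absolute value is at most $U_ng_N(x)$, and this tends to $g_N(x)$ almost everywhere. As $g_N\downarrow0$ almost everywhere, convergence in probability follows. ∎

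The next theorem is the criterion.

**THEOREM 2.** *Let the kernel $K$, not assumed nonnegative, satisfy (5) and (6). The following are equivalent.*

(a) *$K\ge0$ and $b(K)<\infty$.*

(b) *$K$ is universal.*

(c) *Whenever $Y$ is bounded, $h\to0$ and $nh^d/\log n\to\infty$, we have $m_n(x)\to m(x)$ completely for $\mu$-almost all $x$.*

(d) *For at least one sequence satisfying (7), $m_n(x)\to m(x)$ in probability for $\mu$-almost all $x$, whenever $X$ is bounded and $Y$ is a $\{0,1\}$-valued function of $X$.*

*If (a) fails, the conclusion of Lemma 4 holds. For this last assertion, (5) may be replaced by the assumption that $K$ vanishes at infinity.*

PROOF. By Theorem 1, (a) implies (b) and (c). Each of these implies (d), with $h(n)=n^{-1/(2d)}$. It remains to verify the hypothesis of Lemma 4 when (a) fails.

Suppose that $K$ takes a negative value. By (6), $K$ is upper semicontinuous. Hence $\{K<0\}$ is open, and by Baire's theorem it contains a continuity point $u$ of $K$. Take $x_1=0$, $x_2=-u$ and $h_1=h_2=1$. Divide an arbitrary total weight $W$ so that $w_1K(0)+w_2K(u)=0$. By (2) and continuity at $0$ and $u$, the index $1$ is stable with $\kappa=c$. The fraction $w_1/W$ is positive and does not depend on $W$.

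Suppose next that $K\ge0$ and $b(K)=\infty$. Take a system of large weight, halve its weights, and put $\kappa_i=\frac34K(x_i/h_i)$. This is positive by (4). The left side of (4) is now smaller than $\kappa_i$. By upper semicontinuity it remains so under all small changes of the arguments of $K$. By (6), each $x_i$ can be moved arbitrarily little to a point $x_i'$ with $K_*(x_i'/h_i)>\kappa_i$. All indices of the resulting family are stable. ∎

We now turn to explicit families. In what follows $H:[0,\infty)\to[0,\infty)$ is nonincreasing and positive in a neighbourhood of $0$. It need not be continuous, and no tail condition is assumed.

**THEOREM 3.** *Let $d\ge2$ and $\varphi(t)=\sup_{s\ge t}sH(s)$. The product kernel $K(x)=\prod_{l=1}^dH(|x^l|)$ is universal if and only if*

$$\int_1^\infty\varphi(t)\,\frac{dt}t<\infty. \tag{11}$$

*In particular, if $tH(t)$ is eventually nonincreasing, then $K$ is universal if and only if it is integrable.*

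On the line, by contrast, $tH(t)\to0$ is enough [4].

PROOF. After rescaling we may assume that $H(0)=1$ and $c_0=H(1)>0$.

*Sufficiency.* By (11), $H$ is integrable. The function $\prod_lH(\max(|x^l|-1,0))$ is then an integrable majorant of $K^+$ which is nonincreasing along rays. So (5) holds, and by Theorem 1 it suffices to bound $b(K)$.

Write $K_d$ for the product kernel in dimension $d$, with $K_0=1$. Call a family *ordered* if $x_i\in[0,\infty)^d$, $h_1\le h_2\le\cdots$, and

$$\sum_{j\le i}w_jK_d((x_i-x_j)/h_i)\le K_d(x_i/h_i)\quad\text{for every }i. \tag{12}$$

The right side is at least $w_i$, hence positive. Let $\beta_d$ be the supremum of the weights of ordered families. Splitting a system among the orthants gives $b(K)\le2^d\beta_d$. Clearly $\beta_0=1$. We prove that, for $d\ge1$,

$$\beta_d\le2c_0^{-d}+\frac{8d}{c_0}\,\beta_{d-1}\sum_{p\ge0}\varphi(2^p). \tag{13}$$

The series converges by (11), so this suffices.

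Take an ordered family of weight greater than $c_0^{-d}$, and put $\tau_i=\max(\|x_i\|_\infty,h_i)$. Let $t$ be the least number for which the indices with $\tau_i\le t$ have weight greater than $c_0^{-d}$. Dilating points and bandwidths together, assume $t=1$.

We claim that all $h_i\le1$. If $h_i>1$, every $j$ with $\tau_j\le1$ precedes $i$. For $u\ge0$ and $0\le z\le1$ we have $|u-z|\le\max(u,1)$, and so $H(|u-z|)\ge c_0H(u)$. Hence $K_d((x_i-x_j)/h_i)\ge c_0^dK_d(x_i/h_i)$ for all these $j$, which contradicts (12).

The indices with $\tau_i<1$ have weight at most $c_0^{-d}$. The same is true of those with $h_i=1$ and $\|x_i\|_\infty<1$, by (12) for the last of them. Every other point has a coordinate in $[2^p,2^{p+1})$ for some $p\ge0$.

Fix the coordinate and $p$, and let $J$ be the set of such indices, assumed nonempty. For $i\in J$ write $x_i=(s_i,x_i')$, where $s_i$ is that coordinate. We spread the weight $w_i$ uniformly over $Q_i=[s_i-h_i/2,s_i+h_i/2]$ and examine the slices. Put

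$$F_i(s)=\sum_{j\in J,\ j\le i}\frac{w_j}{h_j}I_{Q_j}(s)K_{d-1}\left(\frac{x_i'-x_j'}{h_i}\right),\qquad\lambda=\frac{2\varphi(2^p)}{c_02^p}.$$

If $j\le i$ and $Q_j$ meets $Q_i$, then $H(|s_i-s_j|/h_i)\ge c_0$. Using (12), and then $s_i/h_i\ge s_i\ge2^p$, we obtain

$$\frac1{h_i}\int_{Q_i}F_i(s)\,ds\le\frac{H(s_i/h_i)}{c_0h_i}K_{d-1}(x_i'/h_i)\le\frac\lambda2K_{d-1}(x_i'/h_i).$$

So the set $Q_i'$ of those $s\in Q_i$ for which $F_i(s)\le\lambda K_{d-1}(x_i'/h_i)$ has length at least $h_i/2$.

For each $s$, the triples $(x_i',h_i,w_i/(\lambda h_i))$ with $s\in Q_i'$ form an ordered family in dimension $d-1$. Therefore

$$\sum_{i\in J}\frac{w_i}{h_i}I_{Q_i'}(s)\le\lambda\beta_{d-1}.$$

All the $Q_i$ lie in an interval of length $2^{p+1}$. Integration over $s$ gives $\sum_Jw_i\le8c_0^{-1}\varphi(2^p)\beta_{d-1}$, and (13) follows.

*Necessity.* Let (11) fail. If $H$ does not tend to zero, then $K$ lies between two positive constants, and the estimate fails when $X$ takes two values with different responses. So assume that $H$ tends to zero. We construct the families needed in Lemma 4.

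Put

$$L(t)=\int_0^tH(s)\,ds,\qquad\alpha(t)=tH(t)/L(t)\le1,\qquad\psi(t)=\sup_{s\ge t}\alpha(s).$$

Then $\int_1^\infty\psi(t)\,dt/t=\infty$. For bounded $L$ this follows from $\psi\ge\varphi/L(\infty)$. For unbounded $L$ it follows from $\int_1^T\alpha(t)\,dt/t=\log(L(T)/L(1))$. Thus $\sum_p\psi(16^p)=\infty$.

Call $p\ge1$ *good* if $\psi(16^{p-1})\le2\psi(16^p)$. For any other $p$ we have $\psi(16^p)\le\psi(16^{p-1})-\psi(16^p)$, so those terms have a finite sum. For good $p$ choose $s_p\ge16^p$ with $\alpha(s_p)\ge\psi(16^p)/2$. Since $\alpha(s_p/8)\le\psi(16^{p-1})\le4\alpha(s_p)$, we have

$$\sum_{p\text{ good}}\alpha(s_p)=\infty,\qquad 0<H(s_p/8)\le32H(s_p). \tag{14}$$

To each good $p$ attach a cluster of $N_p=\lceil s_p\rceil$ points with first coordinates $4^p(1+j/N_p)$, $1\le j\le N_p$. Give each of them the weight $\alpha(s_p)/N_p\le H(s_p)/L(s_p)$ and the bandwidth

$$g_p=3\cdot4^p/s_p\le3\cdot4^{-p}.$$

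Measured in units of $g_p$, these first coordinates are at most $2s_p/3$, and their spacing exceeds $1/4$. Their distance from the first coordinates of any other cluster is at least $s_p/6$.

Fix $M$. Choose successive finite sets $G_1<\dots<G_M$ of good integers, each with $1\le\sum_{p\in G_k}\alpha(s_p)\le2$. Give all points of the $k$th group the second coordinate $y_k=\frac12\min_{p\in G_k}g_p$, and set any further coordinates equal to zero. Since $g_p\to0$ and $H$ tends to zero, each group can be taken so far out that, for $k'<k$, $p'\in G_{k'}$ and $p\in G_k$,

$$y_k\le\frac{y_{k'}}2,\qquad H\left(\frac{y_{k'}}{3g_p}\right)\le\frac1M,\qquad H\left(\frac{4^p}{3g_{p'}}\right)\le\frac{H(s_{p'})}M. \tag{15}$$

Consider the sum in (10) at a point of cluster $p$, with $\eta$ sufficiently small.

- Its own cluster contributes at most $9H(s_p)/c_0$. Indeed, $1+2\sum_{j=1}^{N_p}H(j/4)\le1+8L(s_p)$ and $L(s_p)\ge c_0$.
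- The rest of its group contributes at most $64H(s_p)$, by (14).
- Each earlier group contributes at most $64H(s_p)/M$. Here (14) bounds the first factor of $K$ and (15) the second.
- Each later group contributes at most $2H(s_p)/M$, by the last inequality in (15).

The sum is thus at most $139H(s_p)/c_0$. The right side of (10) is at least $c_0^{d-1}H(s_p)$. After all weights are multiplied by $c_0^d/139$, every index is stable, and the total weight is at least $Mc_0^d/139$. As $M$ is arbitrary, Lemma 4 applies. ∎

For windows with $C^1$ boundary, the criterion shows that Morse's sufficient condition is also necessary.

**THEOREM 4.** *Let $A$ be a compact neighbourhood of the origin which is the closure of its interior. If $I_A$ is universal, then $A$ is star-shaped about the origin. If $A$ has a $C^1$ boundary with outer unit normal $\mathbf n$, then $I_A$ is universal if and only if $\langle\mathbf n(v),v\rangle>0$ at every boundary point $v$.*

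PROOF. Theorem 2 applies, so we have to decide whether $b(I_A)$ is finite.

Suppose that $\Gamma$ is a cone meeting $A$ with the following property. For every nonempty finite $F\subset\Gamma$ and all small $t>0$, there is $u\in A\cap\Gamma$ such that $u-tx\notin A$ for all $x\in F$. Then $b(I_A)=\infty$. To see this, start from one point of $A\cap\Gamma$, with unit weight and bandwidth. Given a system with unit weights on $F\subset\Gamma$, add the point $u/t$ with unit weight and bandwidth $1/t$. The old points contribute nothing to its inequality (4). Moreover, $\|u\|\ge r/2$ for small $t$, so the new point is too far away to contribute to theirs. Thus there are systems of every integer weight.

If $A$ is not star-shaped, there are $e\in A$ and $0<s<1$ with $se\notin A$. Let $v$ be the first point of $A$ on the segment from $se$ to $e$. The open ray through $v$ has the above property, with $u=v$. This proves the first assertion.

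Now let the boundary be $C^1$. If $\langle\mathbf n(v),v\rangle<0$ at some $v$, then $A$ is not star-shaped. If $\langle\mathbf n(v),v\rangle=0$, take $\Gamma=\{x:\langle\mathbf n(v),x\rangle<0\}$. For finite $F\subset\Gamma$ and small $t$, the points $v-tx$, $x\in F$, lie outside the closed set $A$. The same is then true with $v$ replaced by $u=v-\varepsilon\mathbf n(v)$, for small $\varepsilon>0$. This $u$ belongs to $A\cap\Gamma$, so again $b(I_A)=\infty$.

Conversely, let $\langle\mathbf n(v),v\rangle>0$ everywhere. By compactness there is $0<\rho<r$ such that $\langle\mathbf n(v),v-z\rangle>0$ for all boundary points $v$ and all $\|z\|\le\rho$. A ray from such a $z$ can meet the boundary only by leaving $A$. So $A$ is star-shaped about $z$.

Let $A\subset S(0,R)$, and cover $R^d$ by finitely many cones in each of which unit vectors differ by at most $\rho/R$. Given a system, let $x_i$ be its farthest point in one cone. By (4), $u=x_i/h_i\in A$. For any $x_j$ in that cone we can write $x_j/h_i=t(u-z)$ with $0\le t\le1$ and $\|z\|\le\rho$. Hence $(x_i-x_j)/h_i=(1-t)u+tz\in A$. By (4), each cone carries weight at most $1$. ∎

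Within the class (3) the constant $b(K)$ is always finite, and only the tail matters.

**THEOREM 5.** *A kernel satisfying (3) is universal if and only if*

$$t^dH(t)\Big/\int_0^tH(s)s^{d-1}ds\to0\quad\text{as }t\to\infty. \tag{16}$$

PROOF. Cover $R^d$ by finitely many cones of angular diameter at most $\pi/3$. If $x_i$ is the farthest point of a system in one cone, then $\|x_i-x_j\|\le\|x_i\|$ for all $x_j$ in that cone. So each cone carries weight at most $c_2/c_1$, and $b(K)<\infty$.

Put $V(t)=d\int_0^tH(s)s^{d-1}ds$. Integrating the bound of Lemma 5 over the level sets of $H$ gives $D_n(x)\ge c_1a(x)h^dV(1/h)$. The integral in (8) is at most $c_2H(\delta/h)$. Under (16), and for $\delta\le1$, this is $o(h^dV(1/h))$. Thus $K$ is local, and Theorem 1 applies.

Suppose instead that $t_k^dH(t_k)\ge aV(t_k)$ with $a>0$ and $t_k\to\infty$. Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on $S(0,1)$. Put $Y=I_{\{X=0\}}$. Under (7), for large $k$ there is $n$ with $1/t_k\le h(n)\le2/t_k$. For this $n$ and $0<\|x\|\le1$,

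$$K(x/h)\ge c_1H(t_k)\ge c_1a2^{-d}h^dV(1/h).$$

The nonzero observations contribute to the denominator of $m_n(x)$ a sum with mean at most $nc_2h^dV(2/h)\le nc_22^dh^dV(1/h)$. By Markov's inequality and the law of large numbers, $m_n(x)$ exceeds a fixed positive number with probability at least $1/3$ for all large $k$. But $m(x)=0$. ∎

## 4. Conclusion

By Theorem 3, products of Epanechnikov, triangular or Student densities are universal in every dimension. This includes $\prod_l(1+|x^l|^2)^{-1}$, which decays only quadratically along the axes.

The nonintegrable example of [4], with $H(t)=1/(t\ln t)$ for large $t$, is universal on the line. Its product with itself is not universal in the plane. Neither is the product kernel built from the integrable function

$$H(t)=\sum_{j\ge1}j^{-2}e^{-j^2}I_{\{t\le e^{j^2}\}},$$

since $\varphi(t)\ge j^{-2}$ for $t\le e^{j^2}$ and so (11) fails. By Theorem 2, no continuous kernel that vanishes at infinity and changes sign is universal. This rules out the usual continuous higher-order kernels.

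Because the estimate in Lemma 4 approaches the wrong label, Theorem 2 has a counterpart for discrimination.

**COROLLARY.** *Let $K$ satisfy (5) and (6), and let $h(n)$ satisfy (1) and (7). For $Y\in\{0,1\}$, consider the rule which decides $1$ when $m_n(x)>1/2$. The conditions $K\ge0$ and $b(K)<\infty$ are necessary and sufficient for the following: for every distribution, and for $\mu$-almost every $x$ with $m(x)\ne1/2$, the rule agrees at $x$ with the Bayes rule with probability tending to one.*

The integrated error behaves differently. Devroye and Krzyżak [3] showed that, under (1) and for bounded $Y$, $\int|m_n-m|\,d\mu\to0$ almost surely whenever $K\ge0$ satisfies (2) and $K^+$ is integrable. Their class contains every window in Theorem 4 and the last product kernel above. Pointwise consistency therefore puts a restriction on the kernel that integrated consistency does not.

Some tail condition is needed in Theorem 2: the kernel $(1+\|x\|)^{-1/2}$ has $b(K)<\infty$ and violates (16). Condition (5) is not itself necessary, since $1/(1+\|x\|^d)$ violates it and is universal by Theorem 5. Outside the radial and product families treated here, we have not determined the exact tail condition.
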